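\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Bounded Information: A Characterization of the Entropies\\ that Can Cluster in High Dimensions}
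\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy is a standard regularizer for the feature weights in $k$-means, and the bounded \textit{t}-entropy has been reported to serve this purpose better than Shannon's entropy. This paper proves that boundedness is exactly the property that matters. We consider all entropies of the form $\sum_l w_l\,g(1/w_l)$ with an increasing concave information function $g$, and Gaussian mixtures with $n$ observations and $p$ features, a fixed number of which are relevant. If $g$ is bounded, entropy weighted $k$-means attains any prescribed accuracy with $p$ exponential in $n$. If $g$ is unbounded, however slowly it grows, then for infinitely many $p$ the method fails already when $p/n$ is a large constant, and it does so for all values of the tuning parameter at once. As an application, we determine the number of relevant features that the \textit{t}-entropy with parameter $c$ requires. It attains the minimax thresholds of the problem, up to constant factors, if and only if $c\ge1$.
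\end{abstract}

\section{Introduction}
Many functions share the basic properties of Shannon's entropy, such as symmetry, concavity and maximality at the uniform distribution. These properties give little guidance on which function to use. A more useful guide is a task that some entropies can perform and the others provably cannot. In this paper, we show that clustering in the presence of many irrelevant features is such a task, and we find exactly which entropies can perform it.

\subsection{A Brief History of Entropy in Feature Weighting}
When only a few features carry the cluster structure, it is natural to learn a weight for each feature along with the partition. To keep the weights from collapsing onto one feature, \citet{fm} rewarded their Shannon entropy. \citet{jing} built this reward into $k$-means, with a weight vector for each cluster. Their method is known as Entropy Weighted $k$-means ($EW$-$k$-means). \citet{ewp} combined entropy weights with annealing and proved strong consistency in a fixed dimension.

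\citet{wt} observed that Shannon weights are not sparse, and used norm constraints instead. High-dimensional guarantees are known for such constrained methods. \citet{chang} proved feature selection consistency under an $\ell_\infty/\ell_0$ constraint, and \citet{kim} proved risk consistency of sparse $k$-means when $\log p=o(n)$. Statistical limits for mixtures with sparse mean differences were studied by \citet{asw} and \citet{vac}. More recently, \citet{led} showed how Lloyd's iterations break down in high dimensions. That is a failure of an algorithm, whereas our concern is the objective itself.

\citet{tent} argued that the information in an event ought to be bounded. They introduced the $t$-entropy
\[
H_c(\bw)=\sum_l w_l\tan^{-1}\bigg(\frac1{w_l^c}\bigg)-\frac\pi4,\qquad c>0,
\]
and substituted it, with $c=1$, for Shannon's entropy in $EW$-$k$-means. On the GLIOMA data ($n=50$, $p=4434$), they report a normalized mutual information of $0.49$, against $0.27$ with Shannon's entropy and $0.45$ with no weights at all. They closed by proposing the study of general bounded concave information functions.

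\begin{table}[ht]
\centering
\caption{Some Entropies and the Behavior of $EW$-$k$-means with a Large Fixed Number of Relevant Features}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Entropy} & \textbf{Information} $g(x)$ & \textbf{Bounded} & \textbf{Behavior}\\
\hline
Shannon & $\log x$ & no & fails at $p\asymp n$\\
Tsallis, $0<q<1$ & $(x^{1-q}-1)/(1-q)$ & no & fails at $p\asymp n$\\
Iterated logarithm & $\log(1+\log x)$ & no & fails at $p\asymp n$, infinitely often\\
Tsallis, $q>1$ & $(1-x^{1-q})/(q-1)$ & yes & succeeds up to $\log p\asymp n$\\
$t$-Entropy, $c>0$ & $\tan^{-1}(x^c)-\pi/4$ & yes & succeeds up to $\log p\asymp n$\\
\hline
\end{tabular}
\end{table}

\paragraph{Motivation} We ask whether bounding the information brings a provable advantage. One effect is known: a separable entropy regularizer can produce exactly zero weights when, and only when, its slope at zero is finite \citep{blondel}. This does not answer the question. An unbounded entropy can make the irrelevant weights as small as we please if its coefficient is small enough, and it can agree with the $t$-entropy on all weights above any given positive level. We show that no tuning makes up for the difference. Table \ref{tab} illustrates the outcome.

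The contributions of this paper are the following.
\begin{itemize}
\item We prove that $EW$-$k$-means withstands an arbitrary ratio $p/n$ if and only if its entropy is bounded, in which case it withstands exponentially many features (Theorem \ref{main}).
\item For bounded entropies, we give a finite-sample error bound (Theorem \ref{upper}) and show that all irrelevant features receive weight zero (Corollary \ref{select}).
\item For unbounded entropies, we prove a failure bound that holds simultaneously for all tuning parameters, with constants that do not depend on the entropy (Theorem \ref{fail}).
\item We show that the $t$-entropy attains the minimax thresholds when $c\ge1$ and misses them when $c<1$ (Corollary \ref{trate}, Theorems \ref{minimax} and \ref{smallc}). The value $c=1$, which \citet{tent} adopted for simplicity, is thus the critical one.
\end{itemize}
All our results on $EW$-$k$-means concern global minimizers of its objective.

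\section{Background}
\subsection{Entropies and the Clustering Objective}
\begin{defn}\label{info}
An information function is a strictly increasing, concave and continuously differentiable function $g:[1,\infty)\to[0,\infty)$ with $g(1)=0$ and $g(x)/x\to0$ as $x\to\infty$. Its entropy is $H(\bw)=\sum_l f(w_l)$, where $f(w)=w\,g(1/w)$ and $f(0)=0$.
\end{defn}

The function $f$ is continuous and concave on $[0,1]$, and $f'(0+)=\sup g$. The uniform distribution on $s$ points has entropy $g(s)$. Hence $H$ is bounded over all alphabets exactly when $g$ is bounded.

Let $X$ be an $n\times p$ data matrix with $p\ge2$. For a tuning parameter $\lambda\ge0$, $EW$-$k$-means minimizes
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n\sum_{l=1}^pW_{\sigma_il}\,(X_{il}-\theta_{\sigma_il})^2-\lambda\sum_{j=1}^kH(W_j)
\end{equation}
over labelings $\sigma\in\{1,\dots,k\}^n$, centroids $(\theta_{jl})\in\mathbb{R}^{k\times p}$, and matrices $W$ whose rows $W_1,\dots,W_k$ are probability vectors. Up to a rescaling of $\lambda$, this is the objective of \citet{jing} and \citet{tent}, with a general entropy.

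The centroids can be eliminated. Let $P_j^\sigma$ be the orthogonal projection of $\mathbb{R}^n$ onto the vectors that are supported on $\{i:\sigma_i=j\}$ and sum to zero, and let $\bx^l$ be the $l$-th column of $X$. Put
\[
Q_j(\sigma,\bx)=\frac1n\|P_j^\sigma\bx\|_2^2,\qquad L_X(\sigma,W)=\sum_{j,l}W_{jl}\,Q_j(\sigma,\bx^l),\qquad H(W)=\sum_jH(W_j).
\]
Minimizing \eqref{obj} amounts to minimizing $L_X(\sigma,W)-\lambda H(W)$.

\subsection{The Mixture Model}
The true labels $z_1,\dots,z_n$ are independent and uniform on $\{1,\dots,k\}$. Given the labels, the entries $X_{il}\sim \mathcal N(\mu_{z_il},v_{z_il})$ are independent. Each class $a$ has a set $S_a$ of $s$ relevant features. For $0<\delta\le1/2$, we write $\mathcal{M}(k,p,s,\delta)$ for the family of models satisfying the following assumptions.
\begin{itemize}
\item[A1.] $|\mu_{al}|\le1$ for all $a$ and $l$.
\item[A2.] $v_{al}=1-\delta$ if $l\in S_a$, and $1\le v_{al}\le2$ otherwise.
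\item[A3.] $(\mu_{al}-\mu_{bl})^2\ge2\delta$ if $a\ne b$ and $l\in S_a\cap S_b$.
\end{itemize}
The family includes clusters that are tight in different coordinate subspaces, which is the setting for which $EW$-$k$-means was designed. It also includes the usual sparse mixture with standardized features.

\begin{ex}[Symmetric model]\label{sym}\normalfont
Let $k=2$, with labels coded as $\pm1$. Let $\Xi$ be an $n\times p$ standard Gaussian matrix, independent of $z$, with columns $\bxi^l$. Put $\bx^l=\sqrt\delta\,z+\sqrt{1-\delta}\,\bxi^l$ for $l\le s$, and $\bx^l=\bxi^l$ for $l>s$. Every feature has mean $0$ and variance $1$.
\end{ex}

Let $d(\sigma,z)$ be the fraction of indices with $\sigma_i\ne z_i$, and let $\Err(\sigma)$ be its minimum over relabelings of the clusters. We write $\Err_\lambda$ for the \emph{largest} error of a minimizer of \eqref{obj} at a given $\lambda$. We write $\Err_*$ for the \emph{smallest} error of a minimizer over all $\lambda\ge0$. A lower bound on $\Err_*$ applies to every tuning rule, even one that sees the true labels.

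\subsection{Probabilistic Tools}
The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use the following standard facts.
\begin{itemize}
\item[T1.] (Bernstein; \citealp{ver}.) If $Y_1,\dots,Y_n$ are independent and centered, with $\E e^{|Y_i|/K}\le2$, then $\PP(|\frac1n\sum_iY_i|>t)\le2\exp(-\kappa n\min\{t^2/K^2,t/K\})$.
\item[T2.] \citep{mcd} If $z$ is uniform on $\{\pm1\}^n$ and $\mathcal A\ne\emptyset$, then each of the events $\pm(d(z,\mathcal A)-\E d(z,\mathcal A))\ge t$ has probability at most $e^{-2nt^2}$.
\item[T3.] (Hanson--Wright; \citealp{rv}.) For the same $z$ and a fixed matrix $M$, $\PP(|z^\top Mz-\tr M|>t)\le2\exp(-\kappa\min\{t^2/\|M\|_F^2,t/\|M\|\})$.
\item[T4.] \citep{lt,ver} An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. An $n\times h$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt h$.
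\item[T5.] (Symmetrization and contraction; \citealp{lt}.) For independent integrable random vectors $U_i$ and independent uniform signs $\epsilon_i$,
\[
\E\sup_{\|\bv\|_1\le1}\sum_i\big(|\langle U_i,\bv\rangle|-\E|\langle U_i,\bv\rangle|\big)\le2\,\E\Big\|\sum_i\epsilon_iU_i\Big\|_\infty .
\]
\end{itemize}

\section{Characterization of the Bounded Entropies}\label{char}
In this section, we state the main theorem and then prove its two directions. The proofs of the lemmas are collected in Appendix \ref{app}.

\subsection{Formulation of the main theorem}
\begin{thm}\label{main}
For an information function $g$, the following are equivalent.
\begin{enumerate}
\item $g$ is bounded.
\item For all $k\ge2$, $\delta\in(0,1/2]$ and $\varepsilon>0$, there are $s$, $\lambda$ and $\kappa>0$ such that $\E\,\Err_\lambda\le\varepsilon$ for every model in $\mathcal M(k,p,s,\delta)$, whenever $p\le e^{\kappa n}$.
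\item For every $\varepsilon>0$, there is an $s$ such that, in the symmetric model with $\delta=1/5$, for every fixed $\alpha\ge1$ and $n=\lfloor p/\alpha\rfloor$, we have $\limsup_{p\to\infty}\E\,\Err_*\le\varepsilon$.
\end{enumerate}
\end{thm}

Statement (3) asks for very little: one model, ideal tuning, and a dimension proportional to the sample size. Any entropy that meets this demand also handles the whole family in exponentially large dimension, with a $\lambda$ that depends on neither $n$ nor $p$.

\subsection{Success of bounded entropies}
The following theorem bounds the error in terms of how well the entropy discourages concentrated weights. The supremum in it runs over probability vectors of every finite length.

\begin{thm}\label{upper}
There are absolute constants $C_0$ and $C$ such that, for every model in $\mathcal M(k,p,s,\delta)$,
\[
\E\,\Err_\lambda\le\frac{Ck^2}{\delta}\bigg(\rho(\lambda,s)+\sqrt{\frac{\log p}{n}}\bigg),\qquad \rho(\lambda,s)=\sup_{\bw}\big\{C_0\|\bw\|_2+\lambda\big(H(\bw)-g(s)\big)\big\}.
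\]
\end{thm}
\begin{proof}
The uniform vector on $s$ points shows that $\rho\ge C_0/\sqrt s$. We may assume that $n\ge\log p$. To deal with remote centroids, put
\[
\ell(x,\theta)=\begin{cases}(x-\theta)^2,&|\theta|\le3,\\ (3-|x|)_+^2,&|\theta|>3,\end{cases}
\qquad e_{al}(\theta)=\E[\ell(X_{1l},\theta)\mid z_1=a]-(1-\delta).
\]
Clearly $\ell(x,\theta)\le(x-\theta)^2$. We claim that
\begin{equation}\label{excess}
e_{al}(\theta)\ge0\quad\text{and}\quad e_{al}(\theta)+e_{bl}(\theta)\ge\delta\quad\text{for }a\ne b.
\end{equation}
If $|\theta|>3$, Jensen's inequality gives $e_{al}(\theta)\ge(3-\sqrt3)^2-(1-\delta)\ge\delta$. Otherwise $e_{al}(\theta)=v_{al}-(1-\delta)+(\mu_{al}-\theta)^2$, and \eqref{excess} follows from A2 and A3.

Condition on $z$. Let $U$ be any of the three matrices obtained by centering $X_{il}$, $X_{il}^2$ or $(3-|X_{il}|)_+^2$. Its entries are independent and satisfy the hypothesis of T1 with an absolute $K$. In particular, its rows satisfy $\E|\langle U_i,\bv\rangle|\le C\|\bv\|_2$. By T5, T1 and a union bound over the columns, there is a random variable $Z_U\ge0$ with $\E Z_U\le C\sqrt{\log p/n}$ such that
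\[
\frac1n\sum_i|\langle U_i,\bv\rangle|\le C\|\bv\|_2+Z_U\|\bv\|_1\quad\text{for all }\bv\in\mathbb R^p.
\]
After centering, $\ell(X_{il},\theta_l)$ is a combination of the $(i,l)$ entries of the three matrices. The coefficients depend only on $\theta_l$ and are at most $6$ in absolute value. So there are an absolute $C_0$ and a variable $Z\ge0$, with $\E Z\le C\sqrt{\log p/n}$, such that
\begin{equation}\label{unif}
\frac1n\sum_i\Big|\sum_lw_l\big(\ell(X_{il},\theta_l)-(1-\delta)-e_{z_il}(\theta_l)\big)\Big|\le C_0\|\bw\|_2+Z
\end{equation}
for all probability vectors $\bw$ and all $\theta\in\mathbb R^p$.

Let $(\sigma,\theta,W)$ minimize \eqref{obj}, and put $e_a(j)=\sum_lW_{jl}e_{al}(\theta_{jl})$. Applying \eqref{unif} to each row, we see that the minimum is at least
\[
1-\delta+\frac1n\sum_ie_{z_i}(\sigma_i)-\sum_j\big(C_0\|W_j\|_2+Z+\lambda H(W_j)\big).
\]
The true labels, the true means and the uniform weights on the sets $S_j$ give a value of at most $1-\delta+k(C_0/\sqrt s+Z-\lambda g(s))$, again by \eqref{unif}. Hence $\frac1n\sum_ie_{z_i}(\sigma_i)\le2k(\rho+Z)$.

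By \eqref{excess}, for each $j$ at most one class $a$ has $e_a(j)<\delta/2$. Call it $\varphi(j)$, choosing arbitrarily if there is none. The fraction of indices with $z_i\ne\varphi(\sigma_i)$ is then at most $B=4k(\rho+Z)/\delta$. If $\varphi$ is a bijection, then $\Err(\sigma)\le B$. If it is not, some class is missed entirely, so either $B\ge1/(2k)$ or some class has fewer than $n/(2k)$ members. By Chebyshev's inequality, the latter event has probability at most $4k^2/n$. Thus $\E\,\Err_\lambda\le2k\,\E B+4k^2/n$, which proves the theorem.
\end{proof}

Suppose now that $g$ is bounded, and let $\bar g=\sup g-g$. This function is positive and decreases to zero, and
\begin{equation}\label{deficit}
H(\bw)=\sup g-\sum_lD(w_l),\qquad D(w)=w\,\bar g(1/w),\quad D(0)=0.
\end{equation}
Fix $x\in(0,1]$. If $\max_lw_l\le x$, then $\|\bw\|_2\le\sqrt x$. Otherwise $\sum_lD(w_l)\ge D(x)>0$. It follows that
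\begin{equation}\label{rho}
\rho(\lambda,s)\le C_0\sqrt x+\lambda\,\bar g(s)\qquad\text{whenever }\lambda\ge C_0/D(x).
\end{equation}
We can make this as small as we like by choosing $x$, then $\lambda$, and then $s$.

To identify the features that receive positive weight, we need to know that the within-cluster variances are stable under a few changes of label.

\begin{lem}\label{stable}
Let $(\zeta_i,x_i)$, $i\le n$, be i.i.d., with $\zeta_1$ uniform on $k$ labels and $\E e^{x_1^2/100}\le2$. For every $\epsilon>0$, there are $\eta,\kappa,C>0$, depending only on $k$ and $\epsilon$, such that with probability at least $1-Ce^{-\kappa n}$,
\[
\big|Q_j(\sigma,\bx)-\operatorname{Var}(x_1\mid\zeta_1=j)/k\big|\le\epsilon\quad\text{for all $j$ and all $\sigma$ with }d(\sigma,\zeta)\le2\eta .
\]
\end{lem}

\begin{cor}\label{select}
Let $g$ be bounded, and fix $k$ and $\delta$. Suppose that $s\to\infty$, $\log p=o(n)$, $\lambda\to\infty$ and $\lambda\bar g(s/2)\to0$. Then $\E\,\Err_\lambda\to0$. Moreover, with probability tending to one, every minimizer satisfies, after relabeling, $W_{jl}=0$ for all $j$ and all $l\notin S_j$.
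\end{cor}
\begin{proof}
The first claim follows from Theorem \ref{upper} and \eqref{rho}. Apply Lemma \ref{stable} with $\epsilon=\delta/(4k)$ to every column. With probability tending to one, every minimizer, suitably relabeled, has $Q_j(\sigma,\bx^l)\ge Q_j(\sigma,\bx^{l'})+\delta/(2k)$ for all $l\notin S_j$ and $l'\in S_j$. If $W_{jl}>0$ for such an $l$, then some $l'\in S_j$ has $W_{jl'}<1/s$. Moving a small mass $t$ from $l$ to $l'$ lowers $L_X$ by at least $t\delta/(2k)$. Since $D$ is convex and increasing, it lowers the entropy by at most $tD'(1/s)\le tsD(2/s)=2t\bar g(s/2)$. This eventually contradicts minimality.
\end{proof}

\subsection{Failure of unbounded entropies}\label{neg}
We now work in the symmetric model, with $N=s+2\le p$. A labeling close to the truth can be beaten in two ways. If its weights are spread out, it is better to fit the accumulated noise. If they are concentrated, it is better to split the data along a single noise feature. The heart of the matter is that an unbounded entropy leaves no room between these two cases.

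We use feature $s+1$ as the decoy, and let $z'$ be the vector of signs of $\bx^{s+1}$. Fix $\epsilon\in(0,1/20]$, and let $\eta\in(0,1/64]$ be no larger than the value given by Lemma \ref{stable} for $k=2$. A half-normal variable has variance $1-2/\pi$. By that lemma and T1, the following hold on an event $\mathcal E$ of probability at least $1-Cpe^{-\kappa n}$.
\begin{itemize}
\item[E1.] $\|\bx^l\|_2^2\le2n$ and $\|\bxi^l\|_2^2\le2n$ for all $l$.
\item[E2.] If $d(\sigma,z)\le\eta$, then $|Q_j(\sigma,\bxi^l)-\frac12|\le\epsilon$ for all $j,l$, and $|Q_j(\sigma,\bx^l)-\frac{1-\delta}2|\le\epsilon$ for all $j$ and $l\le s$.
\item[E3.] If $d(\sigma,z')\le2\eta$, then $Q_j(\sigma,\bx^{s+1})\le q_*:=\frac12-\frac1\pi+\epsilon$ for both $j$.
\end{itemize}
Given $W$, let $I_j$ consist of the features $1,\dots,s+1$ and a heaviest remaining feature of row $j$. Thus $|I_j|=N$. We measure concentration by
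\[
m_j=\sum_{l\in I_j}W_{jl},\qquad m(W)=\max_jm_j .
\]
The next two lemmas hold for every information function, with constants depending only on $\epsilon$ and $\eta$. The first disposes of spread-out weights.

\begin{lem}\label{spread}
Let $R\ge3$ and $p\ge CnR^2\log R$. With probability at least $1-Cpe^{-\kappa n/\log R}$, for every $(\sigma,W)$ with $d(\sigma,z)\le\eta$ and $m(W)\le R/p$, there is a pair $(\sigma',W')$ with
\[
H(W')\ge H(W)\quad\text{and}\quad L_X(\sigma',W')<L_X(\sigma,W).
\]
\end{lem}

Call $W$ \emph{light} if $W_{jl}\le3/p$ for both $j$ and all $l\le s$, and define
\[
\widetilde L(\sigma,W)=\sum_j\Big(q_*W_{j,s+1}+\sum_{l>s+1}W_{jl}\,Q_j(\sigma,\bx^l)\Big).
\]
This loss ignores the relevant features and pretends that $\sigma$ splits the decoy well. The second lemma says that the pretended value can nearly be attained.

\begin{lem}\label{decoy}
With probability at least $1-Cpe^{-\kappa n}$, for every $\sigma$ with $d(\sigma,z)\le\eta$ and every light $W$, there is a pair $(\sigma',W')$ with
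\[
H(W')\ge H(W)\quad\text{and}\quad L_X(\sigma',W')\le\widetilde L(\sigma,W)+6N/p .
\]
\end{lem}

Unboundedness enters only through the next lemma. It provides levels from which raising a weight to $Nr$ costs, at the margin, at most a constant times as much entropy as raising it to $r$.

\begin{lem}\label{regular}
Let $J\ge1$ be an integer and let $\Lambda>J+1$. Call $\omega\in(0,1)$ regular if
\begin{equation}\label{reg}
f'(\omega)-f'(Nr)\le\Lambda\big(f'(\omega)-f'(r)\big)\quad\text{whenever }N^{1/J}\omega\le r\le1/N .
\end{equation}
If $g$ is unbounded, there are arbitrarily small regular $\omega$. If $t\mapsto f'(e^{-t})$ is convex, every $\omega$ is regular.
\end{lem}

\begin{thm}\label{fail}
Let $J\ge1$ be an integer and let $0<\delta<\frac{2}{\pi(J+2)}$. There are $\eta>0$ and $C$, depending only on $\delta$ and $J$, with the following property. For every unbounded information function and every $s$, there is an infinite set $\mathcal P$ of integers such that, in the symmetric model,
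\[
\PP(\Err_*>\eta)\ge1-\frac1p\qquad\text{whenever }p\in\mathcal P\ \text{ and }\ C\log N\log p\le n\le\frac{p}{CN^{2+2/J}\log N}.
\]
For Shannon's entropy and the Tsallis entropies with $q<1$, the restriction $p\in\mathcal P$ can be dropped.
\end{thm}
\begin{proof}
Choose $\Lambda$ with $J+1<\Lambda<\frac2{\pi\delta}-1$, and then $\epsilon\in(0,1/20]$ so small that
\[
\gamma:=\frac1\pi-\frac\delta2-2\epsilon-\Lambda\Big(\frac\delta2+2\epsilon\Big)>0 .
\]
Take $\eta$ as above, and put $R=(3+6/\gamma)N^{1+1/J}$. Let $\mathcal P$ be the set of $p$ for which $[2/p,3/p]$ contains a regular $\omega$. By Lemma \ref{regular}, this set is infinite. For the entropies named in the last sentence of the theorem, $f'(e^{-t})$ is convex, so $\mathcal P$ contains every $p\ge3$.

If $C$ is large enough, then $\mathcal E$ and the conclusions of Lemmas \ref{spread} and \ref{decoy} all hold with probability at least $1-1/p$. Assume that they hold, and suppose that for some $\lambda\ge0$ a minimizer $(\sigma,W)$ has error at most $\eta$. After relabeling, $d(\sigma,z)\le\eta$. Lemma \ref{spread} then forces $m:=m(W)>R/p$.

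\textbf{Step 1: the parameter $\lambda$ is small.} Put $r=m/N$, so that $N^{1/J}\omega\le r\le1/N$. A row attaining $m$ contains a weight of at least $r$ and another of at most $1/p$. Move a mass $0<t<1/p$ from the former to the latter. By E2, $L_X$ rises by at most $t(\delta/2+2\epsilon)$. By concavity, the entropy rises by at least $t(f'(\omega)-f'(r-t))$. Using minimality and letting $t\to0$, we get $\lambda(f'(\omega)-f'(r))\le\delta/2+2\epsilon$. Hence, by \eqref{reg},
\begin{equation}\label{lam}
\lambda\big(f'(\omega)-f'(m)\big)\le\Lambda\Big(\frac\delta2+2\epsilon\Big).
\end{equation}

\textbf{Step 2: moving weight to the decoy.} In each row $j$, replace $W_{jl}$ by $\min\{W_{jl},\omega\}$ for $l\in I_j\setminus\{s+1\}$, and add the removed mass to feature $s+1$. The resulting matrix $V$ is light. Its decoy weights $a_j=V_{j,s+1}$ satisfy $m_j-N\omega\le a_j\le m$. By E2, each unit of the mass $a_j$ cost at least $\frac{1-\delta}2-\epsilon$ in $L_X(\sigma,W)$, and it costs $q_*$ in $\widetilde L(\sigma,V)$. Therefore
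\[
\widetilde L(\sigma,V)\le L_X(\sigma,W)-\Big(\frac1\pi-\frac\delta2-2\epsilon\Big)\sum_ja_j .
\]
In row $j$, a mass of at most $a_j$ was removed above the level $\omega$ and added below the level $m\ge\omega$. By concavity, $H(W)-H(V)\le(f'(\omega)-f'(m))\sum_ja_j$. Together with \eqref{lam}, this gives
\[
\widetilde L(\sigma,V)-\lambda H(V)\le L_X(\sigma,W)-\lambda H(W)-\gamma\sum_ja_j .
\]
Finally, $\gamma\sum_ja_j\ge\gamma(m-N\omega)>\gamma(R-3N)/p\ge6N/p$. Lemma \ref{decoy}, applied to $(\sigma,V)$, now yields a pair with a strictly smaller objective than $(\sigma,W)$. This is a contradiction.
\end{proof}

\begin{rem}\normalfont
The constant $\eta$ does not depend on $s$, while the Bayes error tends to zero exponentially in $s$. As $\delta\to0$, we may let $J\to\infty$, and the exponent $2+2/J$ tends to $2$. Methods that use no feature weights already succeed when $s\delta$ is large and $p/n$ is a small multiple of $\delta^2s^2$ \citep{gv,nda}. In this limit, no unbounded entropy improves on their exponent.
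\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{upper} and \eqref{rho} show that (1) implies (2). Since $\Err_*\le\Err_\lambda$, (2) implies (3). Suppose that $g$ is unbounded. As $1/5<2/(3\pi)$, Theorem \ref{fail} applies with $J=1$. For any $s$, take $\alpha\ge CN^4\log N$ and let $p\to\infty$ within $\mathcal P$. Then $\limsup\E\,\Err_*\ge\eta$, so (3) fails for $\varepsilon=\eta/2$.
\end{proof}

\section{Application to the \textit{t}-Entropy}
The $t$-entropy has $g(x)=\tan^{-1}(x^c)-\pi/4$. The derivative $c/(x(x^c+x^{-c}))$ is positive and decreasing on $[1,\infty)$, so $g$ is a bounded information function. In \eqref{deficit}, we have $D(w)=w\tan^{-1}(w^c)$, and
\begin{equation}\label{Dt}
\frac\pi4w^{1+c}\le D(w)\le w^{1+c},\qquad D'(w)\le(1+c)w^c .
\end{equation}
We first compute the resulting error bound and then show that its thresholds cannot be improved.

\subsection{Minimax Thresholds}
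\begin{cor}\label{trate}
Let $\beta=\min\{\frac12,\frac c{1+c}\}$ and $\lambda=s^{c-\beta}$. For the $t$-entropy and every model in $\mathcal M(k,p,s,\delta)$,
\[
\E\,\Err_\lambda\le\frac{C_ck^2}{\delta}\bigg(s^{-\beta}+\sqrt{\frac{\log p}n}\bigg),
\]
where $C_c$ depends only on $c$.
\end{cor}
\begin{proof}
We have $\sum_lw_l^{1+c}\ge\|\bw\|_2^{c/\beta}$. For $c\ge1$, this is Jensen's inequality with weights $w_l$. For $c\le1$, it says that $\|\bw\|_{1+c}\ge\|\bw\|_2$. Also $\bar g(s)\le s^{-c}$. Substituting $y=s^\beta\|\bw\|_2$, we get
\[
\rho(\lambda,s)\le s^{-\beta}\Big(1+\sup_{y\ge0}\Big\{C_0y-\frac\pi4y^{c/\beta}\Big\}\Big).
\]
The supremum is finite because $c/\beta>1$. Now apply Theorem \ref{upper}.
\end{proof}

For $c=1$, the same computation gives $\rho(\lambda,s)\le\lambda/s+C/\lambda$, so any $\lambda$ with $1/\delta\ll\lambda\ll s\delta$ will do. For $c\ge1$ and fixed $k$, the error is small as soon as
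\begin{equation}\label{thresholds}
s\delta^2\ge C\qquad\text{and}\qquad n\delta^2\ge C\log p .
\end{equation}
The next theorem, proved by the standard second moment method, shows that every procedure needs both conditions.

\begin{thm}\label{minimax}
Let $p\ge2s$. For every estimator $\hat\sigma$, there is a model in $\mathcal M(2,p,s,\delta)$ under which
\[
\E\,\Err(\hat\sigma)\ge\frac12\Big(1-n^{-1/2}-\min\big\{\delta\sqrt s,\ 2s\,p^{-1/2}e^{n\delta^2/2}\big\}\Big).
\]
\end{thm}
\begin{proof}
Code the labels as $\pm1$, so that $\Err(\hat\sigma)=\frac12(1-|\langle\hat\sigma,z\rangle|/n)$. Take all means zero, the two relevant sets disjoint, and $v_{al}=1$ for $l\notin S_a$.

First fix the two sets. The Kullback--Leibler divergence between the two class distributions is $s\delta^2/(2(1-\delta))\le s\delta^2$. Their total variation distance equals $\E|\E[z_i\mid X]|$, and by Pinsker's inequality it is at most $\delta\sqrt s$. The labels are independent given $X$, so $\E|\langle\hat\sigma,z\rangle|\le n\delta\sqrt s+\sqrt n$.

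Next, form $2s$ disjoint blocks of $B=\lfloor p/(2s)\rfloor\ge p/(4s)$ features. Choose one feature uniformly from each block, and assign the first $s$ choices to one class and the rest to the other. The likelihood ratio of $\mathcal N(0,1-\delta)$ to $\mathcal N(0,1)$ has second moment $(1-\delta^2)^{-1/2}\le e^{\delta^2}$. Given $z$, the likelihood ratio of $X$ to a standard Gaussian matrix therefore has second moment at most $(1+e^{n\delta^2}/B)^{2s}$. By Jensen's inequality, the divergence is at most $8s^2e^{n\delta^2}/p$. So the law of $(X,z)$ is within total variation distance $2sp^{-1/2}e^{n\delta^2/2}$ of a law under which $X$ and $z$ are independent. Under the latter law, $\E|\langle\hat\sigma,z\rangle|\le\sqrt n$. The second bound thus holds on average over the choices, and hence for one of them.
\end{proof}

For example, let $s\le p^{1/3}$ and $n,p\to\infty$. If $s\delta^2\to0$, or if $n\delta^2\le\frac16\log p$, then no procedure beats random guessing in the worst case. The conditions \eqref{thresholds} are therefore optimal up to constants. This optimality is over the whole family $\mathcal M$. We do not claim it for the subfamily in which the clusters differ only in their means.

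\subsection{The Role of the Parameter \textit{c}}
For $c<1$, Corollary \ref{trate} asks for about $\delta^{-1-1/c}$ relevant features in place of $\delta^{-2}$. The following theorem shows that this many are needed.

\begin{thm}\label{smallc}
There is an absolute constant $\eta>0$ with the following property. Fix $0<c<1$, $s$ and $\delta$ with $\delta(s+2)^{c/(1+c)}\le\eta$. For the $t$-entropy in the symmetric model with $p=n^2$, we have $\PP(\Err_*>\eta)\to1$ as $n\to\infty$.
\end{thm}
\begin{proof}
We use the setting of Section \ref{neg}, with $\epsilon=0.01$ and a small absolute $\eta$. Let $\nu_j$ be the fraction of indices with $\sigma_i=j$.

\textbf{Step 1: a uniform estimate.} We claim that, with probability tending to one, for all $\sigma$ with $d(\sigma,z)\le\eta$, both $j$ and all $\bw\in[0,\infty)^p$, we have $\nu_j\ge0.48$ and
\begin{equation}\label{fine}
\Big|\sum_lw_lQ_j(\sigma,\bx^l)-\nu_j\|\bw\|_1\Big|\le C_1\sqrt\eta\,\|\bw\|_2+C_1\delta\|\bw\|_1,
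\end{equation}
where $C_1$ is absolute. The bound on $\nu_j$ follows from the law of large numbers and $\eta\le1/64$. Let $U_{il}=X_{il}^2-1$. Let $\be$ and $\be+\bv$ be the indicator vectors of $\{z_i=j\}$ and $\{\sigma_i=j\}$, so that $\|\bv\|_2^2\le\eta n$. The difference in \eqref{fine} equals
\[
\frac1n\langle\be+\bv,U\bw\rangle-\frac1{\nu_jn^2}\sum_lw_l\langle\be+\bv,\bx^l\rangle^2 .
\]
The entries of $U^\top U/n$, $X^\top X/n$, $U^\top\be/n$ and $X^\top\be/n$ are $O(n^4)$ averages of i.i.d.\ variables with bounded tenth moments. By Markov's inequality, each is within $\delta^2$ of its mean except with probability $O(n^{-5})$. The matrix $\E U^\top U/n$ is diagonal with entries at most $2$, and $\E U^\top\be=0$. The entries of $\E X^\top X/n-I$ and of $\E X^\top\be/n$ are at most $\delta$ and $\sqrt\delta/2$ in absolute value, respectively. Hence, with probability tending to one,
\begin{align*}
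|\langle\be,U\bw\rangle|&\le n\delta\|\bw\|_1,&\|U\bw\|_2^2&\le n\big(2\|\bw\|_2^2+\delta^2\|\bw\|_1^2\big),\\
\langle\be,\bx^l\rangle^2&\le n^2\delta,&\big\|X\operatorname{diag}(\bw)^{1/2}\big\|^2&\le n\big(\|\bw\|_\infty+2\delta\|\bw\|_1\big).
\end{align*}
The bounds on the left control the terms in $\be$, and those on the right control the terms in $\bv$. This gives \eqref{fine}.

\textbf{Step 2: a better solution.} Put $R=\max\{6N\cdot16^{1/c},50N^2\}$. With probability tending to one, the conclusions of Step 1 and of Lemmas \ref{spread} and \ref{decoy} hold. Suppose that $(\sigma,W)$ is a minimizer for some $\lambda$ and that $d(\sigma,z)\le\eta$. Then $m=m(W)>R/p$. Let
\[
y_j=\frac12\Big(\sum_{l\in I_j}W_{jl}^{1+c}\Big)^{1/(1+c)},\qquad\text{so that}\qquad 2y_j\le m_j\le2N^{c/(1+c)}y_j .
\]
Let $B_j$ be the set of $l\notin I_j$ with $W_{jl}\le2/p$. For large $n$, $|B_j|\ge p/4$. Form a light matrix $V$ as follows. In row $j$, remove all the weight from $I_j$, put $y_j$ on the decoy, and add the remaining $m_j-y_j$ evenly to $B_j$.

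The weights on $B_j$ stay below $6/p$. By \eqref{Dt}, the sum of $D$ over these sets grows by at most $4m(6/p)^c$ in total. The sum of $D$ over $I_j$ falls by at least $(\frac\pi4-\frac12)(2y_j)^{1+c}\ge\frac14m_j(m_j/N)^c$. For a row attaining $m$, this is at least $4m(6/p)^c$. Hence $H(V)\ge H(W)$.

Since $c<1$, the weights removed from $I_j$ have Euclidean norm at most $2y_j$. The weights added to $B_j$ have Euclidean norm at most $2m_j/\sqrt p$, which is below $\delta m_j$ for large $n$. Applying \eqref{fine} to both vectors, we get
\[
\widetilde L(\sigma,V)-L_X(\sigma,W)\le\sum_j\big((q_*-\nu_j)y_j+2C_1\sqrt\eta\,y_j+3C_1\delta m_j\big).
\]
Here $q_*-\nu_j\le-0.28$ and $\delta m_j\le2\eta y_j$. Choose $\eta$ so that $2C_1\sqrt\eta+6C_1\eta\le0.03$. The right side is then at most $-\frac14\sum_jy_j\le-m/(8N)<-6N/p$. Lemma \ref{decoy}, applied to $(\sigma,V)$, contradicts minimality.
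\end{proof}

\section{Conclusion}
We have given bounded information an operational meaning. Among the entropies of Definition \ref{info}, the bounded ones are exactly those with which $EW$-$k$-means finds clusters carried by a fixed number of features, whatever the ratio $p/n$. For the $t$-entropy, the number of relevant features needed for a small constant error is of order $\delta^{-\max\{2,\,1+1/c\}}$. When $c\ge1$, both this number and the sample size $\delta^{-2}\log p$ are minimax optimal up to constants, provided that $s\le p^{1/3}$.

Several questions remain open. The error $\eta$ in our negative results is a small constant, and we have not determined its best value. Our upper bound locates the thresholds but is not claimed to give the best rate of decay beyond them. It would also be valuable to find an initialization from which the alternating updates used in practice inherit the guarantee of Theorem \ref{upper}.

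\appendix
\section*{Appendices}
\section{Proofs from Section \ref{char}}\label{app}

\paragraph{Lemma \ref{stable}} (Stability of the within-cluster variances.)
\begin{proof}
Put $A_h=\frac1n\sum_{i:\sigma_i=j}x_i^h$ for $h=0,1,2$. Then $Q_j(\sigma,\bx)=A_2-A_1^2/A_0$, which is uniformly continuous on bounded sets where $A_0\ge1/(2k)$. At the point $\bar A_h=\E[x_1^h\mathbf 1\{\zeta_1=j\}]$, its value is $\operatorname{Var}(x_1\mid\zeta_1=j)/k$. So it is enough to show that $|A_h-\bar A_h|\le4\epsilon'$ for a suitable $\epsilon'=\epsilon'(k,\epsilon)$.

Choose $T\ge1$, depending only on $\epsilon'$, with $\E[x_1^2\mathbf 1\{|x_1|>T\}]\le\epsilon'$. By T1, with probability at least $1-Ce^{-\kappa n}$, we have $\frac1n\sum_ix_i^2\mathbf 1\{|x_i|>T\}\le2\epsilon'$, and $|A_h-\bar A_h|\le\epsilon'$ for $\sigma=\zeta$ and all $j,h$. Changing at most $2\eta n$ labels then changes $A_h$ by at most $2\eta T^2+2\epsilon'$. Take $\eta=\epsilon'/(2T^2)$.
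\end{proof}

\paragraph{Lemma \ref{spread}} (Spread-out weights.)
\begin{proof}
We add a faint copy of the true labels to the noise. This costs almost nothing for labelings near $z$, while removing it again benefits labelings that are unrelated to $z$. We handle the copy by transferring an exponentially unlikely event to a planted model, in the spirit of \citet{aco}.

Let $\mathcal W=\{W:m(W)\le R/p\}$. This set is compact, and its members have all entries at most $R/p$. By E1,
\begin{equation}\label{close}
|L_X(\sigma,W)-L_\Xi(\sigma,W)|\le4R/p\quad\text{for all $\sigma$ and all }W\in\mathcal W .
\end{equation}
Put $K=C_2\log R$ and $\tau=\sqrt{\kappa_1n/(2Kp)}$, where $C_2\ge1$ and $\kappa_1$ are the absolute constants found in Steps 1 and 2. If the constant in the hypothesis is large enough, then
\begin{equation}\label{tau}
\tau K\le10^{-4}\qquad\text{and}\qquad\tau p\ge80Rn .
\end{equation}
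Let $\bu=z/\sqrt n$ and $Y=\Xi+\sqrt\tau\,\bu\ba^\top$, where $\ba\sim\mathcal N(0,I_p)$ is independent of $(\Xi,z)$. Given $z$, the columns $\by^l$ of $Y$ are i.i.d.\ $\mathcal N(0,I+\tau\bu\bu^\top)$. Put $\tau'=\tau/(1+\tau)\ge\tau/2$. Gaussian conditioning gives
\begin{equation}\label{reverse}
\bxi^l=\by^l+\Delta_l\bu,\qquad\Delta_l=-\tau'\langle\bu,\by^l\rangle+\sqrt{\tau'}\,b_l,
\end{equation}
where $\bb\sim\mathcal N(0,I_p)$ is independent of $(Y,z)$.

\textbf{Step 1: a norm bound.} Let $\Sigma_j=\sum_lW_{jl}\by^l(\by^l)^\top$, and let $\mathcal K$ be the event that $\|\Sigma_j\|\le K$ for both $j$ and all $W\in\mathcal W$. Put $h=\lfloor p/R\rfloor\ge n$. A probability vector with entries at most $1/h$ is a convex combination of uniform distributions on sets of size $h$. By T4 and a union bound over at most $(ep/h)^h$ sets, all $n\times h$ submatrices of a standard Gaussian matrix have norm at most $2\sqrt h+\sqrt{2h\log(ep/h)+2h}$, except with probability $e^{-h}$. Given $z$, the matrix $Y$ is such a matrix multiplied by $(I+\tau\bu\bu^\top)^{1/2}$. Since $p/h\le2R$, we get $\PP(\mathcal K)\ge1-e^{-n}$ for an absolute $C_2$.

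\textbf{Step 2: removing the copy.} Let $t$ range over the multiples of $1/p$ in $[0.9,2]$. Whenever the constraints $W\in\mathcal W$ and $L_Y(\sigma,W)\le t$ are feasible, let $(\sigma^t,W^t)$ maximize $H(W)$ subject to them. We choose this pair as a measurable function of $Y$ alone. Let $\mathcal G$ be the event that
\begin{equation}\label{gain}
L_\Xi(\sigma^t,W^t)\le t-\frac{\tau'}{2n}\quad\text{for every feasible }t .
\end{equation}
We claim that $\PP(\mathcal G^c)\le Cpe^{-\kappa n/K}$. Fix $t$, evaluate $P_j$, $W$, $\Sigma_j$ and the losses at $(\sigma^t,W^t)$, and put $M=\sum_j\Sigma_jP_j$. By \eqref{reverse},
\begin{equation}\label{expand}
nL_\Xi=nL_Y-2\tau'\,\bu^\top M\bu+2\sqrt{\tau'}\sum_lb_l\sum_jW_{jl}\langle P_j\bu,\by^l\rangle+\sum_j\|P_j\bu\|_2^2\sum_lW_{jl}\Delta_l^2 .
\end{equation}
We bound the last three terms on $\mathcal K$. The two projections have orthogonal ranges, so $\sum_j\|P_j\bu\|_2^2\le1$.

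We have $\tr M=nL_Y\le2n$, $\|M\|\le2K$, and $\|M\|_F^2=\sum_j\tr(P_j\Sigma_j^2P_j)\le2Kn$. Let $\PP_0$ be the law under which $Y$ is standard Gaussian and independent of the uniform vector $z$. By T3, applied conditionally on $Y$, the event $\mathcal B=\mathcal K\cap\{\bu^\top M\bu<L_Y-0.05\}$ has $\PP_0(\mathcal B)\le2e^{-\kappa_1n/K}$ for an absolute $\kappa_1$. The density of the true law of $(Y,z)$ with respect to $\PP_0$ has second moment $(1-\tau^2)^{-p/2}\le e^{p\tau^2}=e^{\kappa_1n/(2K)}$. The Cauchy--Schwarz inequality gives $\PP(\mathcal B)\le2e^{-\kappa_1n/(4K)}$.

Given $(Y,z)$, the next term of \eqref{expand} is a centered Gaussian variable with variance at most
\[
8\tau'\sum_{j,l}W_{jl}^2\langle P_j\bu,\by^l\rangle^2\le8\tau'RK/p .
\]
It exceeds $0.1\tau'$ with probability at most $e^{-\kappa\tau'p/(RK)}\le e^{-\kappa n/K}$, by \eqref{tau}.

For the last term, the function $\bb\mapsto(\sum_lW_{jl}b_l^2)^{1/2}$ is $\sqrt{R/p}$-Lipschitz and has mean at most $1$. By T4, it is at most $1.02$ except with probability $e^{-\kappa n}$. In that case, the triangle inequality and \eqref{tau} give $\sum_lW_{jl}\Delta_l^2\le(\tau'\sqrt K+1.02\sqrt{\tau'})^2\le1.1\tau'$.

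Outside these exceptional events, \eqref{expand} yields
\[
nL_\Xi\le(n-2\tau')L_Y+1.3\tau'\le nt-2\tau't+1.3\tau'\le nt-\tau'/2 .
\]
A union bound over at most $2p$ values of $t$ proves the claim.

\textbf{Step 3: adding the copy.} Fix a realization of $(\Xi,z)$ in $\mathcal E$ for which the conclusion of the lemma fails, and let $(\sigma,W)$ witness the failure. Since $P_j^\sigma\sigma=0$, we have $\sum_j\|P_j^\sigma\bu\|_2^2\le\|z-\sigma\|_2^2/n\le4\eta\le1/16$. As a function of $\ba$, the difference $nL_Y(\sigma,W)-nL_\Xi(\sigma,W)$ is a linear form plus the quadratic form
\[
\tau\sum_j\|P_j^\sigma\bu\|_2^2\sum_lW_{jl}a_l^2 .
\]
By Markov's inequality, the quadratic form is at most $\tau/8$ with probability at least $1/2$. By the symmetry $\ba\mapsto-\ba$, we get $L_Y(\sigma,W)\le L_\Xi(\sigma,W)+\tau/(8n)$ with probability at least $1/4$.

Suppose that this happens, and let $t$ be the least multiple of $1/p$ that is at least $L_\Xi(\sigma,W)+\tau/(8n)$. By E2, $t\in[0.9,2]$. The pair $(\sigma,W)$ is feasible for $t$, so $H(W^t)\ge H(W)$. If $\mathcal G$ also held, then \eqref{close}, \eqref{gain} and \eqref{tau} would give
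\[
L_X(\sigma^t,W^t)\le L_X(\sigma,W)+\frac{8R+1}p+\frac\tau{8n}-\frac\tau{4n}<L_X(\sigma,W),
\]
contrary to the choice of $(\sigma,W)$. Hence $\PP(\mathcal G^c\mid\Xi,z)\ge1/4$ at every such realization. The conclusion of the lemma therefore fails with probability at most $\PP(\mathcal E^c)+4\PP(\mathcal G^c)$.
\end{proof}

\paragraph{Lemma \ref{decoy}} (The decoy feature.)
\begin{proof}
We first note a fact about any fixed family $\mathcal F$ of nonempty subsets of $\{\pm1\}^n$ that is totally ordered by inclusion. Since $z$ and $z'$ are both uniform,
\begin{equation}\label{chain}
\PP\big(\text{some }\mathcal A\in\mathcal F\text{ has }d(z,\mathcal A)\le\eta\text{ and }d(z',\mathcal A)>2\eta\big)\le2e^{-n\eta^2/2}.
\end{equation}
Indeed, let $\mathcal A_1$ be the largest member with $\E d(z,\mathcal A_1)>3\eta/2$, and let $\mathcal A_2$ be the smallest member with $\E d(z,\mathcal A_2)\le3\eta/2$. We omit either one if it does not exist. The event in \eqref{chain} implies that $d(z,\mathcal A_1)\le\eta$ or $d(z',\mathcal A_2)>2\eta$, and T2 bounds both probabilities.

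For each multiple $t$ of $1/p$ in $[0,2]$ and each real $h$, define
\[
\mathcal A_{t,h}=\big\{\sigma:\ \widetilde L(\sigma,W)\le t\text{ and }H(W)\ge h\text{ for some light }W\big\}.
\]
For fixed $t$, these sets are nested. They depend only on the columns $l>s+1$, which are independent of $(z,z')$. Condition on those columns and apply \eqref{chain} for each $t$. Except with probability $2(2p+1)e^{-n\eta^2/2}$, every $\mathcal A_{t,h}$ that comes within $\eta$ of $z$ also comes within $2\eta$ of $z'$.

Assume this and $\mathcal E$. Let $d(\sigma,z)\le\eta$ and let $W$ be light. By E2, $\widetilde L(\sigma,W)\le1.1$. Round this value up to a multiple $t$ of $1/p$, and put $h=H(W)$. Then $\sigma\in\mathcal A_{t,h}$. So there are $\sigma'$ with $d(\sigma',z')\le2\eta$ and a light $W'$ with $H(W')\ge H(W)$ and $\widetilde L(\sigma',W')\le\widetilde L(\sigma,W)+1/p$. By E3, the decoy costs at most $q_*$ per unit weight under $\sigma'$. By E1 and lightness, the relevant features contribute at most $6s/p$ to $L_X(\sigma',W')$. Thus $L_X(\sigma',W')\le\widetilde L(\sigma,W)+(6s+1)/p$, as required.
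\end{proof}

\paragraph{Lemma \ref{regular}} (Regular levels.)
\begin{proof}
Put $\psi(t)=f'(N^{-t/J})$ for $t\ge0$. This function is continuous and nondecreasing, and it tends to $\sup g$. Write $\omega=N^{-T/J}$ and $r=N^{-t/J}$. Condition \eqref{reg} becomes
\begin{equation}\label{psi}
\psi(t)-\psi(t-J)\le(\Lambda-1)\big(\psi(T)-\psi(t)\big)\quad\text{whenever }J\le t\le T-1 .
\end{equation}
If $\psi$ is convex, the left side is at most $J(\psi(t+1)-\psi(t))$, so \eqref{psi} holds for every $T$.

Now suppose that \eqref{psi} fails for every $T\ge T_0$. We show that $g$ is bounded. Start from any $t_0=T\ge T_0$. As long as $t_{i-1}\ge T_0$, choose $t_i\in[J,t_{i-1}-1]$ with
\[
(\Lambda-1)\big(\psi(t_{i-1})-\psi(t_i)\big)<\psi(t_i)-\psi(t_i-J).
\]
After finitely many steps, the sequence falls below $T_0$. The points $t_i$ are at least $1$ apart, so the intervals $(t_i-J,t_i]\subset(0,T]$ cover each point at most $J$ times. Summing over $i$, we obtain
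\[
(\Lambda-1)\big(\psi(T)-\psi(T_0)\big)\le J\big(\psi(T)-\psi(0)\big).
\]
Since $\Lambda-1>J$, this bounds $\psi(T)$ independently of $T$. Hence $\sup g<\infty$.
\end{proof}

\end{document}
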